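# An Entropy Limit on Resilient State Estimation with Time-Invariant Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kircher, Bako, Blanco and Benallouch estimate the state of a linear time-invariant system by minimizing a quadratic penalty on the dynamics plus an $\ell_1$ loss on the measurements. We ask how many arbitrarily placed outliers such an estimator can withstand. For a system with $n$ states and $m$ sensors, let $h$ be the larger of the sums of $|\log|\mu||$ over the stable and over the unstable eigenvalues $\mu$. We prove that if the error stays bounded under $r\ge m$ outliers, then $h\le\frac m2\log(1+8n/r)$. This holds on every horizon, for every lower semicontinuous penalty on the dynamics and every time-invariant convex measurement loss. Conversely, we construct systems with at most $n$ states and $h\ge\frac m2\log(1+cn/(r\log^4n))$ on which the quadratic–$\ell_1$ estimator withstands $r$ outliers on all sufficiently long horizons. If the spectrum is real, resilience to $r\ge m$ outliers forces $h\le 8.4\,m^2/r$ whatever $n$ is, and this is optimal up to a constant.

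## I. Introduction

A state estimator is resilient when a few corrupted measurements, however large, cannot make its error unbounded. The property matters whenever sensor data can be lost or forged. Convex estimators are attractive for this task because they avoid a search over the possible positions of the outliers. This paper studies a limit that the dynamics imposes on them.

Convex decoding of the state under sensor attacks was developed in [3], building on error correction by linear programming [5]. Kircher et al. [1] allow process noise, and outliers on any sensor at any time. They bound the error of a quadratic–$\ell_1$ estimator when an index $p_r$, interpreted as a degree of observability, is below $1/2$. Their later work [2] treats general losses. For static models, Han, Mo and Xie [4] give nearly matching necessary and sufficient conditions for resilience, and related criteria are known in fixed-design regression [6]. These conditions test a given model, over all directions and all sets of outliers. They do not say how large $r$ can be for a system of given order and spectrum.

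We answer this question in terms of the *entropy*

$$
h(A)=\max\Big\{\sum_{|\mu|<1}\log\frac1{|\mu|},\ \sum_{|\mu|>1}\log|\mu|\Big\},
$$

where $\mu$ runs over the eigenvalues of the dynamics matrix $A$, with multiplicity. An estimator with a time-invariant convex measurement loss withstands fewer than

$$
m+\frac{4n}{e^{2h(A)/m}-1}
$$

outliers (Theorem 1). On suitable systems and long horizons, the estimator of [1] attains the second term up to a factor $O(\log^4 n)$ (Theorem 2). In particular it can be resilient at arbitrarily large entropy, but only if the order grows exponentially with $h/m$. This benefit of a large order requires nonreal eigenvalues (Theorem 3).

The bound has the form of the signal-to-noise condition for feedback stabilization [7], with $n/r$ in the role of that ratio. The closest mathematical precedent concerns power series with constant term $1$ and coefficients in $[-1,1]$. By Jensen's formula, a product of $k$ of their zeros has modulus at least of order $k^{-1/2}$ [8], and the resulting count of zeros has the right order [9]. Through Lemma 2 below, this corresponds to the case $m=r=1$ of Theorem 1. Our contribution is the dependence on $r$ and $m$, the treatment of general losses, and the matching constructions.

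**Outline.** Section II sets up the problem. Section III proves the three theorems after some preliminaries. Section IV works out examples and Section V concludes. One probabilistic lemma is proved in the Appendix.

**Notations.** Logarithms are natural, and $c,c_1,c_2,\dots$ are positive absolute constants. For an array or sequence $y$, $\|y\|_1$ is the sum of the moduli of its entries and $\|y\|_{(r)}$ is the sum of the $r$ largest ones. For a trajectory $Z=(z_0\ \cdots\ z_{T-1})$ we put $\|Z\|=\max_t\|z_t\|_2$. The Frobenius norm is $\|\cdot\|_F$, and $^*$ denotes conjugate transposition. A matrix is *stable* if its spectral radius is below $1$.

## II. The Estimation Problem

The system is

$$
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+f_t,\tag{1}
$$

with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$, observed on $\mathcal T=\{0,\dots,T-1\}$. We write $X$ for the state trajectory and $Y$ for the measurements. The estimator of [1] is $\Psi(Y)=\arg\min_ZF(Z)$, where $\lambda>0$ and

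$$
F(Z)=\lambda\sum_{t=0}^{T-2}\|z_{t+1}-Az_t\|_2^2+\sum_{t\in\mathcal T}\|y_t-Cz_t\|_1.\tag{2}
$$

Our impossibility results concern the larger class

$$
F(Z)=\Phi(z_1-Az_0,\dots,z_{T-1}-Az_{T-2})+\sum_{t\in\mathcal T}\psi(y_t-Cz_t).\tag{3}
$$

Here $\psi:\mathbb R^m\to\mathbb R$ is convex. The penalty $\Phi$ takes values in $\mathbb R\cup\{+\infty\}$, is lower semicontinuous, and is finite somewhere. Both may be designed with knowledge of $A$, $C$, $T$ and $r$. The class includes Huber losses, losses that couple the sensors, and arbitrary weights or closed constraints on the process residuals.

**Definition 1 (Resilience).** The estimator is *$r$-resilient* if for every $\delta\ge0$ there is $M<\infty$ with the following property. Whenever $\|w_t\|_2\le\delta$ for all $t$, and $|f_{it}|\le\delta$ for all but at most $r$ pairs $(i,t)$, the set $\Psi(Y)$ is nonempty and $\|\hat X-X\|\le M$ for all $\hat X\in\Psi(Y)$.

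The main theorem of [1] shows that (2) is $r$-resilient if $(A,C)$ is observable and

$$
p_r=\sup_{Z\ne0}\frac{\|CZ\|_{(r)}}{\frac\lambda2\sum_t\|z_{t+1}-Az_t\|_2^2+\|CZ\|_1}<\frac12 .
$$

Taking $Z$ with a single nonzero column and scaling it to zero gives $p_r=1$ for $r\ge m$. That theorem therefore does not reach the range $r\ge m$, where an entire measurement vector can be lost and the dynamics must supply the redundancy.

**Problem.** For $r\ge m$, find the largest entropy compatible with $r$-resilience, over all systems with at most $n$ states and $m$ sensors, all horizons and all estimators (3).

## III. Limits of Resilient Optimization-Based Estimators

### A. Preliminaries

A *free output* is a sequence $(CA^tx)_t$. The first lemma carries the usual criterion for $\ell_1$ decoding [3]–[6] over to (2).

**Lemma 1 (Sufficient condition).** If $2\|y\|_{(r)}<\|y\|_1$ for every $y=(CA^tx)_{t\in\mathcal T}$ with $x\ne0$, then (2) is $r$-resilient for every $\lambda>0$. This hypothesis holds for all large $T$ if $A$ is stable, $(A,C)$ is observable, and every infinite free output satisfies

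$$
\|y\|_{(r)}\le\tfrac13\|y\|_1.\tag{4}
$$

*Proof.* Let $F(Z)\le F(X)$, $E=Z-X$ and $d_t=e_{t+1}-Ae_t$. As in [1], use $\|d_t+w_t\|_2^2\ge\frac12\|d_t\|_2^2-\|w_t\|_2^2$. Also use $|f-a|\ge|f|-|a|$ at the outliers and $|f-a|\ge|a|-|f|$ elsewhere. With $D^2=\sum_t\|d_t\|_2^2$ and $\beta=\lambda T\delta^2+mT\delta$, this gives

$$
\tfrac\lambda2D^2+\|CE\|_1-2\|CE\|_{(r)}\le2\beta .
$$

The function $\|\cdot\|_1-2\|\cdot\|_{(r)}$ is Lipschitz. By compactness it is at least $\kappa_0\|e_0\|_2$ at the free output issued from $e_0$, for some $\kappa_0>0$. The array $CE$ differs from that free output by a linear function of $(d_t)$. Hence

$$
\tfrac\lambda2D^2-\kappa_1D+\kappa_0\|e_0\|_2\le2\beta,
$$

with $\kappa_0,\kappa_1$ independent of the data. This bounds $D$ and $e_0$, and therefore $E$. The sublevel set is compact, so a minimizer exists.

For the second claim, the infinite free outputs form a finite-dimensional subspace of $\ell_1$. For large $T$, the first $T$ samples thus carry more than $2/3$ of the norm of each nonzero one. ∎

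The next lemma says that the clean samples must be able to balance any force exerted by the corrupted ones. From now on,

$$
\tau=\lfloor r/m\rfloor .
$$

**Lemma 2 (Necessary condition).** Let an estimator (3) be $r$-resilient with $r\ge m$. Then $\tau<T$. Moreover, there are an integer $1\le d\le m$, a matrix $L\in\mathbb R^{d\times n}$ with $(A,L)$ observable, a vector $b\in\mathbb R^n$, and a convex body $K$ in the Euclidean unit ball of $\mathbb R^d$, such that:

1. Some random vector $\xi\in K$ has $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/d$.
2. Any vectors $g_t\in K$ prescribed at $\tau$ or fewer instants can be completed to a sequence in $K$ with $\sum_{t\in\mathcal T}g_t^\top LA^t=b^\top$.

*Proof.* If $\tau\ge T$, the data $Y=0$ are compatible with every noise-free trajectory, which excludes resilience.

Let $M$ be the constant of Definition 1 for $\delta=0$, and let $\mathcal G=\bigcup_u\partial\psi(u)$. Fix $\Lambda\subset\mathcal T$ with $|\Lambda|\le\tau$. For each $t\in\Lambda$, fix any $q_t\in\mathcal G$, say $q_t\in\partial\psi(u_t)$. Define

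$$
F_q(Z)=\Phi\big((z_{t+1}-Az_t)_t\big)+\sum_{t\notin\Lambda}\psi(-Cz_t)-\sum_{t\in\Lambda}q_t^\top Cz_t .
$$

This function is lower semicontinuous and is finite on $\Psi(0)$. It therefore attains a finite minimum over the ball $\|Z\|\le M+1$, at some $Z^\circ$.

Take $X=0$, with $y_t=Cz_t^\circ+u_t$ on $\Lambda$ and $y_t=0$ elsewhere. These data contain at most $m\tau\le r$ outliers. By the subgradient inequality,

$$
F(Z)-F(Z^\circ)\ge F_q(Z)-F_q(Z^\circ)\ge0
$$

on the ball. The ball contains a global minimizer of $F$, so $Z^\circ\in\Psi(Y)$ and $\|Z^\circ\|\le M$.

Adding a trajectory $(A^tx)_t$ to $Z^\circ$ does not change the term $\Phi$. Thus $x\mapsto F_q(Z^\circ+(A^tx)_t)$ is a finite convex function with a local minimum at $0$. Its optimality condition supplies $q_t\in\partial\psi(-Cz^\circ_t)$, $t\notin\Lambda$, such that

$$
\sum_{t\in\mathcal T}q_t^\top CA^t=0.\tag{5}
$$

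These additional $q_t$ are uniformly bounded, since $\|Z^\circ\|\le M$. The choice $\Lambda=\{0\}$ then shows that $C^\top\mathcal G$ is bounded. Its closed convex hull $K_0$ is compact, of dimension $d\le m$. Taking convex combinations and limits in (5), any $(v_t)_{t\in\Lambda}$ in $K_0$ can be completed in $K_0$ so that $\sum_tv_t^\top A^t=0$.

Suppose that $(v-v')^\top A^tx=0$ for all $v,v'\in K_0$ and all $t$. Then $\psi$ is affine along each direction $CA^tx$. So $F$ is affine, and hence constant, on the line through a minimizer in the direction $(A^tx)_t$. Resilience forces $x=0$. In particular $d\ge1$.

John's theorem [11] states that every convex body in $\mathbb R^d$ has an invertible affine image $K$ that lies in the unit ball and contains unit vectors $\xi_i$ with $\sum\alpha_i\xi_i=0$ and $\sum\alpha_i\xi_i\xi_i^\top=I$, for some $\alpha_i>0$. The probabilities $\alpha_i/d$ give property 1. Write $K_0=v_\circ+L^\top K$. Property 2 holds with $b^\top=-\sum_tv_\circ^\top A^t$, and the preceding paragraph shows that $(A,L)$ is observable. ∎

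### B. The entropy limit

**Theorem 1 (Upper bound on the entropy).** Let an estimator (3) be $r$-resilient with $r\ge m$. Let $\mu_1,\dots,\mu_k$ be eigenvalues of $A$, repeated at most according to multiplicity, all inside or all outside the unit circle. Then none is zero, and

$$
\sum_{j=1}^k\big|\log|\mu_j|\big|\le\frac m2\log\Big(1+\frac{4k}{m\tau}\Big).\tag{6}
$$

In particular, $h(A)\le\frac m2\log\big(1+\frac{4n}{m\tau}\big)\le\frac m2\log\big(1+\frac{8n}r\big)$.

*Proof.* By Schur triangularization, there is $U\in\mathbb C^{n\times k}$ of rank $k$ with $AU=UJ_0$, where $J_0$ has eigenvalues $\mu_1,\dots,\mu_k$. Put $H=LU$.

If the eigenvalues are inside the circle, let $J=J_0$ and apply Lemma 2 to the first $\tau$ instants. If they are outside, let $J=J_0^{-1}$, apply Lemma 2 to the last $\tau$ instants, multiply on the right by $UJ^{T-1}$ and reverse time. In both cases $J$ is stable and $(J,H)$ is observable. Any $g_0,\dots,g_{\tau-1}\in K$ can be completed in $K$ so that

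$$
\sum_tg_t^\top HJ^t=b_0,\tag{7}
$$

where $b_0$ is a fixed row vector. Put $\mathcal D=K-K$, a symmetric convex body. Subtracting two instances of (7), any $g_0,\dots,g_{\tau-1}\in\mathcal D$ can be completed in $\mathcal D$ so that

$$
\sum_tg_t^\top HJ^t=0.\tag{8}
$$

With $\alpha=k/(m\tau)$, we must show that $|\det J|^{-2/m}\le1+4\alpha$.

*Step 1: one mode at a time.* Let $Jv=\rho e^{i\vartheta}v$ with $v\neq 0$ and $0\le\rho<1$, and put

$$
\omega(\phi)=\max_{g\in\mathcal D}g^\top\operatorname{Re}(e^{i\phi}Hv).
$$

Since $Hv\ne0$, the mean of $\omega$ over a period is positive. For $t<\tau$, choose $g_t$ attaining $\omega(\phi+t\vartheta)$. Multiplying (8) by $e^{i\phi}v$ and taking real parts gives

$$
\sum_{t<\tau}\rho^t\omega(\phi+t\vartheta)\le\sum_{t\ge\tau}\rho^t\omega(\phi+t\vartheta).
$$

Averaging over $\phi$ yields $1-\rho^\tau\le\rho^\tau$, that is,

$$
\rho^\tau\ge1/2.\tag{9}
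$$

Hence $J$ is invertible and $|\det J|^{-2/m}\le4^\alpha$. This settles the case $\alpha\le1$, where $4^\alpha\le1+3\alpha$.

*Step 2: all modes together.* Let $\alpha\ge1$ and $R=e^{-m/(3k)}$. If no eigenvalue of $J$ has modulus below $R$, then $|\det J|^{-2/m}\le e^{2/3}$ and we are done. Otherwise restrict (7) to the invariant subspace belonging to those eigenvalues. Write the restricted pair as $(RB,H_1)$. Then $B$ is stable and invertible, and

$$
|\det J|\ge R^k|\det B|.\tag{10}
$$

Choose coordinates in which the observability Gramian of $(B,H_1)$ is the identity:

$$
\sum_{j\ge0}\|H_1B^jx\|_2^2=\|x\|_2^2,\qquad B^*B+H_1^*H_1=I.\tag{11}
$$

Multiplying the restricted identity by $(RB)^{-\tau}$ gives, for a fixed row vector $b_1$,

$$
\sum_{j=1}^{\tau}R^{-j}g_{\tau-j}^\top H_1B^{-j}-b_1=-\sum_{j\ge0}R^jg_{\tau+j}^\top H_1B^j.\tag{12}
$$

Since $\|g_t\|_2\le1$, the Cauchy–Schwarz inequality and (11) bound the squared norm of the right side by $1/(1-R^2)$.

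Now let $g_0,\dots,g_{\tau-1}$ be independent copies of $\xi$, and put $S=H_1B^{-1}$. The matrix $B$ is a contraction, so $\|H_1B^{-j}\|_F\ge\|S\|_F$ for $j\ge1$. The expected squared norm of the left side of (12) equals

$$
\|b_1\|_2^2+\frac1d\sum_{j=1}^\tau R^{-2j}\|H_1B^{-j}\|_F^2\ \ge\ \frac{\tau}{mR^2}\|S\|_F^2 .
$$

Comparing the two sides,

$$
\frac{\|S\|_F^2}{m}\le\frac1{\tau(R^{-2}-1)}\le\frac{3\alpha}2 .
$$

By (11), $I+S^*S=(B^{-1})^*B^{-1}$. The rank of $S$ is at most $m$, so the inequality of arithmetic and geometric means gives

$$
|\det B|^{-2/m}=\det(I+S^*S)^{1/m}\le1+\frac{\|S\|_F^2}m\le1+\frac{3\alpha}2 .
$$

With (10), we obtain $|\det J|^{-2/m}\le e^{2/3}(1+3\alpha/2)\le2+3\alpha\le1+4\alpha$. The last assertion of the theorem follows from $k\le n$ and $m\tau\ge r/2$. ∎

The matrix $C$ enters (6) only through its number of rows. If (6) fails, no placement of the $m$ sensors restores resilience, however observable it makes the system.

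For stable modes, the attack uses the first samples, and one may try to counter it with a prior on $x_0$. For unstable modes, a prior does not help on long horizons.

**Corollary 1.** Let $(A,C)$ be observable and $r\ge m$. Add to (2) a finite convex term $\varphi(z_0)$ that does not depend on $T$. Suppose that, for $X=0$ and at most $r$ nonzero $f_{it}$, minimizers exist and all satisfy $\|\hat X\|\le M$, with $M$ independent of $T$. Then (6) holds for eigenvalues outside the unit circle.

*Proof.* The derivation of (5) now gives $\sum_tq_t^\top CA^t=\nu^\top$, with $q_t\in[-1,1]^m$ and $\nu\in\partial\varphi(z_0^\circ)$. The vector $\nu$ is bounded independently of $T$. After time reversal, the right side becomes $\nu^\top UJ^{T-1}$, which tends to $0$. A diagonal subsequence yields (7) for infinite sequences, with $b_0=0$, $H=CU$ and $K=m^{-1/2}[-1,1]^m$. Let $\xi$ be a uniformly random vertex of $K$. Steps 1 and 2 apply without change. ∎

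### C. Attaining the limit

We seek a polynomial that is large on the unit circle, which forces large entropy, but whose convolution operator is small between sparse vectors, which forces (4). The next lemma provides one and is proved in the Appendix.

**Lemma 3.** For every odd $N\ge3$ and every $r\ge1$, there is a real polynomial $P(z)=\sum_{k=1}^Na_kz^k$ with the following properties.

1. $P(\zeta)=\pm1$ at every $N$-th root of unity $\zeta$, and the value is $+1$ on at least $(N-1)/4$ nonreal conjugate pairs.
2. If $u,v$ are real sequences supported in $\{0,\dots,2N-1\}$, each with at most $r$ nonzero entries, then

$$
\Big|\sum_{k,t}a_ku_tv_{t+k}\Big|\le\theta\|u\|_2\|v\|_2,\qquad\theta=c_1\sqrt{r/N}\,\log^2N.
$$

**Lemma 4.** Let $2^{-1/N}\le\rho\le1$ and $0<\gamma\le1/(24\theta)$. If the characteristic polynomial of a stable single-output system divides $1-\gamma P(z/\rho)$, then its free outputs satisfy (4).

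*Proof.* By the Cayley–Hamilton theorem, a free output satisfies $y=\Gamma y$, where

$$
(\Gamma y)_t=\gamma\sum_{k=1}^Na_k\rho^{-k}y_{t+k}.
$$

Let $u,v$ be sequences with at most $r$ nonzero entries each. Let $u^{(j)}$ be the restriction of $u$ to $[jN,(j+1)N)$, and $v^{(j)}$ that of $v$ to $[jN,(j+2)N)$. Apply Lemma 3, after a shift, to $\rho^{t-jN}u_t^{(j)}$ and $\rho^{jN-t}v^{(j)}_t$. These weights are at most $1$ and $4$ respectively, so

$$
|\langle u,\Gamma v\rangle|\le4\gamma\theta\sum_j\|u^{(j)}\|_2\|v^{(j)}\|_2\le4\sqrt2\,\gamma\theta\|u\|_2\|v\|_2\le\tfrac14\|u\|_2\|v\|_2 .
$$

We finish with the sorting argument of compressed sensing [18]. Write $y=y^1+y^2+\cdots$, where $y^1$ holds the $r$ entries of largest modulus, $y^2$ the next $r$, and so on. Then $\|y^{j+1}\|_2\le\|y^j\|_1/\sqrt r$. From $\|y^1\|_2^2=\langle y^1,\Gamma y\rangle$ we get

$$
\|y^1\|_2\le\tfrac14\big(\|y^1\|_2+\|y\|_1/\sqrt r\big).
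$$

Hence $\|y\|_{(r)}\le\sqrt r\|y^1\|_2\le\|y\|_1/3$. ∎

**Theorem 2 (Resilient systems of large entropy).** Let $n\ge2$ and $m,r\ge1$. There is an observable system with at most $n$ states, $m$ sensors and a stable invertible $A$, for which (2) is $r$-resilient for every $\lambda>0$ and all sufficiently large $T$, and

$$
h(A)\ge\frac m2\log\Big(1+\frac{cn}{r\log^4n}\Big).\tag{13}
$$

If $r\ge n^{1+\varepsilon}$ with $\varepsilon>0$, there is such a system with $h(A)\ge c_\varepsilon mn/r$ in place of (13), where $c_\varepsilon>0$ depends only on $\varepsilon$. The resilience and entropy statements also hold for the unstable system $(A^{-1},C)$.

*Proof.* It suffices to construct a single-output system satisfying (4) and the entropy bound for $m=1$. Indeed, replace $A$ by $A^m$, and $C$ by the matrix with rows $C,CA,\dots,CA^{m-1}$. This regroups the entries of each free output, preserves observability and multiplies the entropy by $m$. Lemma 1 then gives resilience. Passing to $A^{-1}$ preserves the entropy and reverses the free outputs on $\mathcal T$, so it preserves the hypothesis of Lemma 1.

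In each case below, we specify the eigenvalues and take an observable companion realization. Let $c_2$ be a large constant.

*Case 1: $n\ge c_2r\log^4n$.* Let $N\in\{n-1,n\}$ be odd, and put $\gamma=1/(24\theta)$. Then

$$
\gamma^2\ge\frac{n}{1152\,c_1^2\,r\log^4n}\ge16 .
$$

Factor $Q(z)=1-\gamma P(z)=\prod_j(1-z/\mu_j)$, and take as eigenvalues the zeros inside the unit circle. There are at most $N\le n$ of them, and Lemma 4 with $\rho=1$ gives (4).

We bound their product using the values of $Q$ at roots of unity, as is done for Fekete polynomials in [15]:

$$
\prod_{\zeta^N=1}|Q(\zeta)|=\prod_j|1-\mu_j^{-N}|\le2^N\prod_{|\mu_j|<1}|\mu_j|^{-N}=\big(2e^{h(A)}\big)^N.\tag{14}
$$

Each factor on the left is at least $\gamma-1$. Hence $e^{h(A)}\ge(\gamma-1)/2\ge3\gamma/8>1$, so the set of eigenvalues is nonempty. Also $e^{2h(A)}\ge9\gamma^2/64\ge1+5\gamma^2/64$, which proves (13).

*Case 2: $n<c_2r\log^4n$ and $r\le n^2$.* Let $N$ be the least odd integer above $c_3r\log^4n$. Then $\log N/\log n\le6+\log_2(c_3+2)$. For $c_3$ large enough, we therefore have $24\theta\le1$ and $N\ge2n+1$.

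Choose $\lfloor n/2\rfloor$ conjugate pairs of roots of unity with $P(\zeta)=1$, and take the eigenvalues $2^{-1/N}\zeta$. Lemma 4 with $\gamma=1$ and $\rho=2^{-1/N}$ gives (4). The entropy is

$$
h(A)=2\lfloor n/2\rfloor\,\frac{\log2}N,\tag{15}
$$

and (13) follows from $\log(1+x)\le x$.

*Case 3: $r\ge n^{1+\varepsilon}$.* We use Bourgain's theorem [16]. For $p>2$, any $\ell$ orthonormal functions bounded by $1$ on a probability space contain a subfamily of size at least $\kappa_p^{-1}\ell^{2/p}$ on whose span $\|\cdot\|_{L^p}\le\kappa_p\|\cdot\|_{L^2}$. Here $\kappa_p$ depends only on $p$.

Take $p=2+2\varepsilon$, and let $N$ be the least odd integer above $\kappa r$, where $\kappa$ is large depending on $\varepsilon$. Apply the theorem to the characters $e^{2\pi ijt/N}$, $1\le j\le(N-1)/2$, on $\mathbb Z_N$ with the uniform probability. For large $\kappa$, the subfamily has at least $n$ members. Keep $\lfloor n/2\rfloor$ of them, and take the eigenvalues $2^{-1/N}e^{\pm2\pi ij/N}$.

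A free output is $y_t=2^{-t/N}\eta_t$, where $\eta$ is the real part of a function in the selected span. Taking this real part divides the $L^2$ norm by $\sqrt2$, so $\|\eta\|_{L^p}\le\sqrt2\kappa_p\|\eta\|_{L^2}$. Hölder's inequality then gives $\|\eta\|_{L^2}\le\kappa'\|\eta\|_{L^1}$, with $\kappa'$ depending only on $p$.

Put $W=\sum_{t<N}|\eta_t|$. By Cauchy–Schwarz, any $r$ entries in one period of $\eta$ have total modulus at most $\kappa'\sqrt{r/N}\,W$. Summing over periods,

$$
\|y\|_{(r)}\le2\kappa'\sqrt{r/N}\,W,\qquad\|y\|_1\ge W .
$$

So (4) holds for large $\kappa$, and (15) gives $h(A)\ge c_\varepsilon n/r$. The choice $\varepsilon=1$ also proves (13) in the remaining range $r>n^2$. ∎

Let $h^\star(n,m,r)$ denote the supremum sought in Section II.

**Corollary 2.** For $n\ge3$ and $m\le r\le n$,

$$
h^\star(n,m,r)=\frac m2\log\frac nr+O(m\log\log n).
$$

For $n\ge2$ and $r\ge\max(m,n^{1+\varepsilon})$,

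$$
c_\varepsilon\frac{mn}r\le h^\star(n,m,r)\le4\frac{mn}r .
$$

In both ranges the lower bound is achieved with the estimator (2).

*Proof.* Combine Theorems 1 and 2. ∎

In particular, the leading coefficient $m/2$ in Theorem 1 cannot be lowered. To the precision of Corollary 2, the whole class (3) reaches no larger entropy than the estimator of [1].

### D. Real modes

The systems above have many oscillating modes. The last theorem shows that, without such modes, a large order is of no use. The idea of applying Jensen's formula on a smaller domain comes from the study of polynomials with restricted coefficients [10].

**Theorem 3 (Real eigenvalues).** In Theorem 1, suppose also that $\mu_1,\dots,\mu_k$ are real and of the same sign. Then

$$
\sum_{j=1}^k\big|\log|\mu_j|\big|\le\frac{2.1\,m}{\tau}.
$$

In particular, if $A$ has real spectrum, then $h(A)\le8.4\,m^2/r$.

*Proof.* We start from (8). Replacing $J$ by $-J$ and $g_t$ by $(-1)^tg_t$ if necessary, we may assume that $J$ has eigenvalues $e^{-s_1},\dots,e^{-s_k}$ with $s_j>0$. Put $s_0=(\log4)/\tau$ and $\zeta_0=e^{-s_0}$, so that $\zeta_0^\tau=1/4$. By (9), $s_j\le s_0/2$ for $j\ge1$.

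Let $\mathcal V$ be the set of vectors $(1-\zeta_0)\sum_tg_t\zeta_0^t$, where $(g_t)$ ranges over the sequences in $\mathcal D$ satisfying (8). It is compact and convex. Prescribing $g_0=\dots=g_{\tau-1}$ shows that $\frac34\mathcal D\subset\mathcal V+\frac14\mathcal D$. Comparing support functions gives $\frac12\mathcal D\subset\mathcal V$.

Choose $v_1,\dots,v_d\in\mathcal D$ maximizing $\Delta=|\det(v_1\ \cdots\ v_d)|>0$. For each $i$, choose a sequence that represents $v_i/2$ in $\mathcal V$. Let $G(z)$ be the $d\times d$ matrix whose columns are the corresponding polynomials $\sum_tg_tz^t$. By construction and by multilinearity,

$$
|\det G(\zeta_0)|=\frac{\Delta}{2^d(1-\zeta_0)^d},\qquad|\det G(z)|\le\frac\Delta{(1-|z|)^d}\quad(|z|<1).\tag{16}
$$

We claim that $\det(zI-J)$ divides $\det G(z)$. The map $\sum_tg_tz^t\mapsto\sum_tg_t^\top HJ^t$ sends $\mathbb C[z]^d$ onto $\mathbb C^{1\times k}$, by observability. It turns multiplication by $z$ into multiplication by $J$, and it vanishes on $G\,\mathbb C[z]^d$. By the Smith normal form, multiplication by $z$ on $\mathbb C[z]^d/G\,\mathbb C[z]^d$ has characteristic polynomial proportional to $\det G$. The claim follows.

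The entire function $\chi(s)=(s^2e^{-s/2})^d\det G(e^{-s})$ therefore vanishes at $s_1,\dots,s_k$, with multiplicity. On the circle $|s-s_0|=s_0$ we have $|s|^2=2s_0\operatorname{Re}s$. Using (16) and $2\sinh(x/2)\ge x$, we get $|\chi(s)|\le\Delta(2s_0)^d$ there. At the center,

$$
|\chi(s_0)|=\Delta\Big(\frac{s_0^2}{4\sinh(s_0/2)}\Big)^d.
$$

Since $s_0\le\log4$, Jensen's formula gives

$$
\sum_{j=1}^k\frac{s_j}{s_0}\le\sum_{j=1}^k\log\frac{s_0}{s_0-s_j}\le d\log\frac{8\sinh(s_0/2)}{s_0}\le d\log\frac6{\log4}<1.5\,m .
$$

As $1.5\log4<2.1$, the first assertion follows. For the second, add the contributions of the two signs and use $m\tau\ge r/2$. ∎

The order $m^2/r$ is optimal for all $r\ge m$. By Kashin's theorem [17], there is an absolute constant $\kappa\ge1$ and a subspace of $\mathbb R^m$ of dimension at least $m/2$ on which $\sqrt m\|\cdot\|_2\le\kappa\|\cdot\|_1$. Let the columns of $C$ be a basis of this subspace, and let $A=\rho I$ with $1-\rho=m/(9\kappa^2r)$. The free outputs satisfy

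$$
\|y\|_{(r)}\le\sqrt r\|y\|_2\le\kappa\sqrt{r(1-\rho)/m}\,\|y\|_1=\tfrac13\|y\|_1 .
$$

So Lemma 1 applies, and $h(A)\ge m^2/(18\kappa^2r)$.

## IV. Examples

All examples have one sensor. For a stable system and $r\ge1$, Theorem 1 then reads

$$
|\det A|^{-2}\le1+4n/r.\tag{17}
$$

**The system simulated in [1].** Here

$$
A=\begin{pmatrix}-0.11&-0.34\\-0.34&0.46\end{pmatrix},\qquad\det A=-0.1662 .
$$

The left side of (17) exceeds $36$, while the right side is at most $9$. No estimator (3) is even $1$-resilient for this system, on any horizon. This does not conflict with the simulation in [1]: the outliers there are placed at random, whereas our attack uses the first sample.

**A collective obstruction.** Take $100$ eigenvalues of modulus $0.97$, with any arguments. The single-mode test (9) permits up to $22$ outliers. However, $0.97^{-200}>440$, while $1+4n=401$. By (17), not even one outlier can be withstood.

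**An explicit resilient family.** Let $N>36r^2$ be prime. Using Legendre symbols, put

$$
Q(z)=1-\frac1{3r}\sum_{k=1}^{N-1}\Big(\frac kN\Big)z^k,
$$

and take as eigenvalues the zeros of $Q$ inside the unit circle. The recursion defined by $Q$ gives $|y_t|\le\|y\|_1/(3r)$ for every free output, so (4) holds. Gauss sums have modulus $\sqrt N$, and $Q(1)=1$. Hence (14) yields

$$
|\det A|^{-1}\ge\frac12\Big(\frac{\sqrt N}{3r}-1\Big)^{1-1/N}.
$$

For fixed $r$ and large $N$, this family attains (17) up to a constant factor depending on $r$.

For instance, $N=10007$ and $r=1$ give a system with $|\det A|<1/16$ on which (2) is $1$-resilient for long horizons. At this order, (17) excludes $|\det A|<1/201$. With a spectrum in $(0,1)$, Theorem 3 excludes $\det A<1/9$ at every order.

## V. Conclusion

For time-invariant convex measurement losses and $r\ge m$ outliers, the largest entropy compatible with resilience lies between $\frac m2\log(1+cn/(r\log^4n))$ and $\frac m2\log(1+8n/r)$. The estimator of [1] achieves the lower value on suitable systems. No refinement of its analysis, of its process penalty or of its time-invariant convex loss can pass the upper value.

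We have not determined whether the logarithmic factor can be removed throughout the range of $r$. Theorem 2 also gives no explicit bound on the required horizon or on the size of the error. Time invariance of the loss is essential to the upper bound: for a scalar system with pole $a\ne0$, the weights $|a|^{-t}$ give all samples of a free output equal modulus, and the proof of Lemma 1 then yields resilience whenever $2r<T$.

## Appendix

### A. Proof of Lemma 3

We use a random convolution with unimodular spectrum, as in [12], and the covering estimates developed in [13], [14].

We may assume $r\le2N$. Let $\sigma_0,\dots,\sigma_{(N-1)/2}$ be independent uniform signs, put $\sigma_{-j}=\sigma_j$, and define

$$
a_k=\frac1N\sum_{j\in\mathbb Z_N}\sigma_je^{-2\pi ijk/N}.
$$

The $a_k$ are real, and $P(e^{2\pi ij/N})=\sigma_j$. For $x\in\mathbb R^N$, Parseval's identity shows that $\sum_ka_kx_k$ is a linear combination of independent signs with variance at most $2\|x\|_2^2/N$.

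Let $\mathcal S$ be the set of vectors in $\mathbb R^{2N}$ with at most $r$ nonzero entries and Euclidean norm at most $1$. Put

$$
(u\star v)_k=\sum_tu_tv_{t+k}\quad(1\le k\le N),\qquad\|u\|_\circ=\max_j\Big|\sum_tu_te^{2\pi ijt/(3N)}\Big| .
$$

The vector $u\star v$ is part of a cyclic correlation on $\mathbb Z_{3N}$. By Parseval's identity, for $u,v,u',v'\in\mathcal S$,

$$
\|u\star v-u'\star v'\|_2\le\|u-u'\|_\circ+\|v-v'\|_\circ .
$$

The process $\langle a,u\star v\rangle$ thus has sub-Gaussian increments with respect to $\sqrt{2/N}$ times the right side, and it vanishes at $(0,0)$. Let $\mathcal N(\epsilon)$ be the number of $\|\cdot\|_\circ$-balls of radius $\epsilon$ needed to cover $\mathcal S$. Since $\|u\|_\circ\le\|u\|_1\le\sqrt r$ on $\mathcal S$, Dudley's inequality [18, Ch. 8] gives

$$
\mathbb E\sup_{u,v\in\mathcal S}|\langle a,u\star v\rangle|\le\frac{c_4}{\sqrt N}\int_0^{\sqrt r}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon.\tag{18}
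$$

For small $\epsilon$, take a Euclidean net of radius $\epsilon/\sqrt r$ on each support. This gives

$$
\log\mathcal N(\epsilon)\le r\log\big(2N(1+2\sqrt r/\epsilon)\big).
$$

The integral over $[0,1]$ is therefore $O(\sqrt{r\log N})$.

For $1\le\epsilon\le\sqrt r$, use Maurey's sampling argument. Each $u\in\mathcal S$ is the mean of a random vector whose values are $0$ or $\pm\sqrt r$ times a coordinate vector. Average $\ell$ independent copies, and apply Hoeffding's inequality to the real and imaginary parts of the $3N$ Fourier sums. Some realization of the average lies within $c_5\sqrt{r\log N/\ell}$ of $u$ in the norm $\|\cdot\|_\circ$. There are at most $(4N+1)^\ell$ possible averages, so

$$
\log\mathcal N(\epsilon)\le c_6\,r\,\epsilon^{-2}\log^2N .
$$

The integral over $[1,\sqrt r]$ is therefore $O(\sqrt r\log^2N)$.

By (18), some choice of signs has property 2. Replacing $P$ by $-P$ if necessary gives property 1 as well. ∎
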